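# The Price of Non-Idling Packet Scheduling in Wireless Relay Networks with Channel Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Al-Zubaidy, Huang and Yan proposed the most balancing (MB) policy as the optimal scheduler for a symmetric two-hop relay network. We determine how far it is from optimal in a family of such networks with Gilbert–Elliott channels. There are $K$ relays. Every channel has connection probability $1/(4K+1)$, nonnegative correlation, and connected periods of mean length $T$, with $T$ bounded away from 1. The arrival rate is a small $\varepsilon$ below capacity, and there are at least $K^2T^3\ell^2/\varepsilon$ subscribers, where $\ell=\ln(1/\varepsilon)$.

We prove that the mean backlog of MB is $\Theta(T/\varepsilon+KT\ell)$, and that no policy which forwards whenever it can has a smaller order. The optimum over all policies is $\Theta(T/\varepsilon+KT+K\sqrt{T\ell})$. This order is attained by capping the relay queues of MB at about $\sqrt{T\ell}$ packets. At $\varepsilon=1/K$, the cap improves MB by a factor $\Theta(\min\{\ln K,\sqrt{T\ln K}\})$, which is unbounded for every fixed positive channel correlation.

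**Keywords:** Wireless relay network, MB policies, Gilbert–Elliott channels, delay lower bounds, idling.

## 1 Introduction

On the uplink of a wireless relay network, subscriber stations (SS) reach the base station through relay stations (RS), and all links connect intermittently. The scheduler decides which SS transmits, which RS stores the packet, and which RS transmits to the base station.

For symmetric networks, Al-Zubaidy, Huang and Yan [1] proposed the *most balancing* (MB) policy. It takes a packet from the longest connected SS queue, places it in the shortest RS queue, and serves the longest connected RS queue. Their Theorem 2 asserts that MB stochastically minimizes the SS backlog and, separately, the RS backlog. The second assertion cannot be taken literally, since a policy that never forwards keeps the relays empty. The substantive claim, made in their conclusion, concerns the total backlog.

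The channels in [1] are independent two-state processes with a common connection probability. The coupling argument there also treats them as independent over time. In this article we ask whether MB remains optimal, or optimal within a constant factor, when the channels have memory and the network is still fully symmetric. It does not, and no other choice of queues repairs it. To come within a constant factor of the optimum, a scheduler must sometimes decline to use the first hop.

The mechanism is as follows. Suppose that few relays are connected at a time. Near capacity, the scheduler has to exploit even the rare, long periods in which one relay is connected alone. A first hop that never idles has no reserve with which to speed up during such a period. Packets must therefore be stocked at the relay beforehand, and since the relay is not known in advance, they must be stocked at most relays. A packet kept at its subscriber can instead go to whichever relay turns out to need it.

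### 1.1 Previous Work

Tassiulas and Ephremides [2] proved that serving the longest connected queue (LCQ) is optimal in a symmetric single-hop system with memoryless channels. Ganti, Modiano and Tsitsiklis [3] extended this to several transmitters. Neely [4] showed, also for memoryless channels, that the delay of LCQ does not grow with the number of queues. Time-correlated channels have been studied in single-hop systems, for throughput under switchover delay [5] and for delay rate functions [6].

Holding packets upstream by a threshold rule is an old idea in tandem queues [7]. For one half-duplex relay with memoryless links, Cui, Lau and Yeh [8] showed that a threshold policy is asymptotically delay optimal. Zhou, Cui and Tao [9] showed that a threshold policy maximizes throughput when the relay buffer is finite. For servers that are always available, Gupta and Walton [10] found that shortest-queue routing loses only a small constant factor against a central queue in a many-server regime. We know of no earlier unbounded separation between MB and the optimum in the symmetric network of [1].

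Our upper bounds use two known tools. One is the quadratic drift method of Eryilmaz and Srikant [11], with a Poisson-equation correction for Markov inputs as in [12]. The other is a hyperbolic-cosine potential of the kind used for balanced allocations by Peres, Talwar and Wieder [13].

### 1.2 Our Contributions

All results concern the family of Section 2, which has sparse connectivity, many subscribers and a load close to capacity.

- We find the order of the optimal backlog, jointly in $K$, $T$ and $\varepsilon$. A capped version of MB attains it (Theorems 1(a) and 2(a)).
- We find the order of the backlog of MB, and show that no non-idling policy has a smaller order (Theorems 1(b) and 2(b)).
- We deduce that, for large $K$, the largest factor by which MB can be improved in this family is $\Theta(\min\{\ln K,\sqrt{T\ln K}\})$ (Corollary 1).

Section 2 describes the model. Section 3 defines the capped policies and proves the upper bounds. Section 4 proves the lower bounds, and Section 5 concludes. The lemmas are proved in the appendices.

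## 2 Model Description

There are $L$ SS queues and $K$ RS queues, all initially empty. In each slot $t=0,1,\dots$ the scheduler observes all queues and channels. Three events follow, in this order.

1. At most one packet is *forwarded* from a connected, non-empty SS to any RS.
2. At most one packet is *delivered* from a connected, non-empty RS.
3. New packets arrive at the SS queues.

As in the algorithm of [1], a packet may be forwarded and delivered in the same slot. Forbidding this only restricts the policies, so our lower bounds also cover that convention.

### 2.1 Formulation and Statistical Assumptions

The connectivities $C^s_i(t),C^r_j(t)\in\{0,1\}$ are independent stationary Markov chains. Each moves from 0 to 1 with probability $\alpha$ and from 1 to 0 with probability $\beta$, where
$$\alpha=\frac1{4KT},\qquad \beta=\frac1T .$$
The connection probability is $p=1/(4K+1)$, and the one-slot correlation is $\rho=1-\alpha-\beta$.

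Arrivals are i.i.d. Bernoulli($q$) over subscribers and slots, and are independent of the channels. Let $\mu=1-(1-p)^K$ be the probability that some RS is connected. Then $e^{-1/4}\le 1-\mu\le 4/5$. We write
$$\lambda=Lq=\mu-\varepsilon,\qquad \ell=\ln(1/\varepsilon).$$

Fix any $T_0>1$. Throughout, we assume
$$K\ge2,\qquad T\ge T_0,\qquad \rho\ge0,\qquad 0<\varepsilon\le\varepsilon_0,\qquad L\ge K^2T^3\ell^2/\varepsilon. \tag{1}$$
Here $\varepsilon_0$ is a sufficiently small constant. It and the positive constants $c,C$ depend only on $T_0$, and $c,C$ may change from line to line.

A channel in state $x$ is connected $k\ge1$ slots later with probability
$$p+(x-p)\rho^k\ \ge\ p(1-\rho^k)\ \ge\ \alpha,\qquad\text{where } \rho^k\le e^{-k/T}. \tag{2}$$

We use the following notation. Queue lengths are taken at the start of slot $t$.

- $X_i(t)$ and $Y_j(t)$ are the SS and RS queue lengths. Their sums are $X(t)$ and $Y(t)$, and $N(t)=X(t)+Y(t)$.
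- $A(t)$ is the total number of arrivals in slot $t$.
- $n(t)$ is the number of non-empty SS queues, and $M(t)=\max_i(X_i(t)-1)^+$.
- $I(t)$ is the indicator that no connected SS is non-empty.
- $R(t)$ is the number of connected RS, and $S(t)=\mathbf 1\{R(t)>0\}$.
- $W(t)$ is the indicator of a *wasted* slot, in which $S(t)=1$ but nothing is delivered.
- $\mathcal F_t$ is the history up to and including the decisions of slot $t$, but not $A(t)$.

For a process $Z$, put $\langle Z\rangle=\frac1m\sum_{t<m}\mathbb E Z(t)$. Limits and $o(1)$ terms refer to $m\to\infty$ with the network fixed.

### 2.2 Policies and Their Cost

A *policy* is any feasible, possibly randomized rule based on the past and the current state. It is *non-idling* if it forwards a packet whenever $I(t)=0$. A non-idling policy may choose all three queues arbitrarily. The cost of a policy and the optimal cost are
$$J(\pi)=\limsup\,\langle N\rangle,\qquad J^*=\inf_\pi J(\pi).$$
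By Little's law, ratios of costs are also ratios of mean delays.

Every policy satisfies
$$N(t+1)=N(t)+A(t)-S(t)+W(t). \tag{3}$$

Let $B(t)=X_i(t)-1$ if SS $i$ forwards in slot $t$, and $B(t)=0$ if none does. Forwarding lowers $\sum_i\binom{X_i}{2}$ by $B(t)$, and arrivals raise it by at most $qX(t)$ in expectation. This sum starts at 0 and is nonnegative, so
$$\langle B\rangle\le q\langle X\rangle. \tag{4}$$

### 2.3 Relay Cycles and Wasted Slots

A *cycle* starts at a slot with $R=0$ and ends just before the next such slot. Let $\Lambda$ be one plus the sum of $R(u)$ over the cycle. The cycle has at most $\Lambda$ slots. Let $\tau_0$ be the start of the first cycle.

**Lemma 1.**

*(a) If $s\ge t+KT$ and $k\ge1$, then*
$$\mathbb E\Big[\exp\Big(-\frac\beta2\sum_{u=s}^{s+k-1}(1-S(u))\Big)\,\Big|\,\mathcal F_t\Big]\le2e^{-\beta k/4}.$$

*(b) We have $\mathbb E e^{\beta\tau_0/4}\le2$, and $\mathbb E[\Lambda^je^{\beta\Lambda/8}]\le CT^{j-1}$ for $j=1,2$. The expected number of slots of a cycle with $R\ge2$ is at least $1/64$.*

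**Lemma 2.** *Every policy has $J(\pi)\ge cT/\varepsilon$. Moreover, for every constant $a\ge0$,*
$$\varepsilon\langle N\rangle\le\varepsilon a+2T+\langle(N-a)^+W\rangle+o(1). \tag{5}$$

Both lemmas are proved in Appendix A.

## 3 The Class of Capped MB Policies

**Definition: Capped MB Policy.** Let $h\in\{1,2,\dots,\infty\}$. If every RS holds $h$ packets, the policy $\pi_h$ does not forward. Otherwise, when $I(t)=0$, it forwards from a longest connected SS to a shortest RS. In either case it then delivers from a longest connected RS, if there is one and it is non-empty. Ties are broken arbitrarily.

The policy $\pi_\infty$ is the MB algorithm LCQ/SQ/LCQ of [1], and our bounds hold for any tie-breaking rule. For finite $h$, no RS ever holds more than $h$ packets, and no packet is dropped.

**Theorem 1.** *Assume (1).*

*(a) For $h=1+\lceil\sqrt{T\ell}\,\rceil$, we have $J(\pi_h)\le C\,(T/\varepsilon+KT+K\sqrt{T\ell})$.*

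*(b) $J(\pi_\infty)\le C\,(T/\varepsilon+KT\ell)$.*

We need two lemmas, proved in Appendix B. The first lets us work with the number of non-empty SS queues in place of their total length. The second bounds the relay backlog of MB at wasted slots.

**Lemma 3.** *Consider $\pi_h$ with $1\le h\le\infty$. Let $w\ge2$ be an integer, let $0<H\le KT\ell^2/1000$, and let $Z$ be an adapted $\{0,1\}$-valued process. Suppose that, for every $t$,*
$$\mathbb P(Z(t+w)=1\mid\mathcal F_t)\le\varepsilon^2\quad\text{on }\{n(t)\ge H\}.$$
*Then $\langle(X-H-w)^+Z\rangle\le\frac\varepsilon8\langle X\rangle+1+o(1)$.*

**Lemma 4.** *There is a constant $\kappa>0$ such that, under $\pi_\infty$ and with $\theta=\kappa/T$, we have $\langle We^{\theta Y/K}\rangle\le C+o(1)$.*

### 3.1 Proof for Theorem 1(a)

Set
$$\gamma=6\big(1+\sqrt{\ell/T}\big),\qquad k_1=4Kh+\lceil24T\ell\rceil,\qquad w=\lceil KT\rceil+k_1,\qquad H=80KT\gamma+w.$$
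Then
$$H+w+Kh\le C\big(KT+K\sqrt{T\ell}+T\ell\big). \tag{6}$$
In particular, $H\le KT\ell^2/1000$ when $\varepsilon_0$ is small.

We verify the hypothesis of Lemma 3 for $Z=W$. Fix $t$, work on the event $\{n(t)\ge H\}$, and put $t_1=t+w$. At most one SS is emptied per slot, so $n(s)\ge80KT\gamma$ for $t\le s\le t_1$.

*Step 1: The first hop is rarely unavailable.* Let $\mathcal G_s$ be generated by $\mathcal F_s$ and the entire RS channel process. We claim that
$$\mathbb P(I(s+d)=1\mid\mathcal G_s)\le e^{-\gamma\min(d,T)}\qquad(t\le s<s+d\le t_1). \tag{7}$$

First let $d\le\lceil T\rceil\le2T$. Let $G$ count the SS that are non-empty at $s$ and connected at $s+d$. Given $\mathcal G_s$, it is a sum of independent Bernoulli variables. By (2), each has mean at least $p(1-e^{-d/T})\ge d/(20KT)$, so the conditional mean of $G$ is at least $4\gamma d$.

At most $d$ of these queues are emptied before slot $s+d$. Hence $I(s+d)=1$ forces $G\le d$, and
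$$\mathbb P(G\le d\mid\mathcal G_s)\le e^d\,\mathbb E[e^{-G}\mid\mathcal G_s]\le e^{d-4(1-1/e)\gamma d}\le e^{-\gamma d}.$$
For larger $d$, condition first on $\mathcal G_{s+d-\lceil T\rceil}$. This proves (7).

*Step 2: An exponential moment.* Let $1\le k\le k_1$, and let $u$ range over the slots $t_1-k,\dots,t_1-1$. We have
$$\exp\Big(\frac\gamma2\sum_uI(u)\Big)\le\prod_u\big(1+e^{\gamma/2}I(u)\big).$$
Expand the product over subsets of slots. Describe a subset by its successive gaps, starting from slot $t_1-k-1$. These gaps sum to at most $k$. Applying (7) to each gap gives
$$\mathbb E\Big[\exp\Big(\frac\gamma2\sum_uI(u)\Big)\Big|\,\mathcal G_t\Big]\le e^{\beta k/8}\sum_{j\ge0}\Big(\sum_{d\ge1}e^{\gamma/2-\gamma\min(d,T)-\beta d/8}\Big)^j\le2e^{\beta k/8}.$$
The last inequality holds because the inner sum is at most
$$e^{\gamma/2}(2e^{-\gamma}+8Te^{-\gamma T})\le10e^{-\gamma/2}<1/2.$$

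Put $\eta(u)=I(u)-(1-S(u))$ and $\Sigma_k=\sum_u\eta(u)$. The process $S$ is $\mathcal G_t$-measurable, and $t_1-k\ge t+KT$. Combining the last bound with Lemma 1(a) gives
$$\mathbb E[e^{z\Sigma_k}\mid\mathcal F_t]\le4e^{-\beta k/8}\qquad\text{for }\beta/2\le z\le\gamma/2. \tag{8}$$

*Step 3: The relays stay almost full.* Let $\Delta(u)=Kh-Y(u)$. If $\Delta(u)>0$, the policy forwards $1-I(u)$ packets. If $\Delta(u)=0$, then $\Delta(u+1)\le1$. Hence
$$\Delta(u+1)\le\max\{\Delta(u)+\eta(u),\,1\}.$$
Iterating from slot $t_1-k_1$, with $\Sigma_0=0$, we obtain
$$\Delta(t_1)\le\max\Big\{Kh+\Sigma_{k_1},\ 1+\max_{0\le k<k_1}\Sigma_k\Big\}.$$

If slot $t_1$ is wasted, some RS is empty, so $\Delta(t_1)\ge h\ge2$. Apply (8) with $z=\beta/2$ to the first term of the maximum and with $z=\gamma/2$ to the others. Since $\gamma(h-1)/2\ge3\sqrt{T\ell}+3\ell$, we get
$$\mathbb P(W(t_1)=1\mid\mathcal F_t)\le4e^{\beta Kh/2-\beta k_1/8}+32Te^{-\gamma(h-1)/2}\le36\varepsilon^3\le\varepsilon^2 .$$

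*Step 4: Conclusion.* Take $a=H+w+Kh$. Then $(N-a)^+\le(X-H-w)^+$. By (5) and Lemma 3,
$$\tfrac78\,\varepsilon\langle N\rangle\le\varepsilon a+2T+1+o(1).$$
The claim follows from (6) and $\ell\le1/\varepsilon$. ∎

### 3.2 Proof for Theorem 1(b)

Take $H=2+8KT\ell$, $w=2$ and $a_1=H+2$. On $\{n(t)\ge H\}$, inequality (2) gives
$$\mathbb P(I(t+2)=1\mid\mathcal F_t)\le(1-\alpha)^{H-2}\le\varepsilon^2 .$$
So Lemma 3 applies with $Z=I$.

Under $\pi_\infty$ we have $X(t+1)=X(t)+A(t)-1+I(t)$. Sum the expected increments of $((X-a_1)^+)^2$, using $((x+d)^+)^2\le(x^++d)^2$ and $\mathbb E(A-1+I)^2\le2$. This yields
$$(1-\lambda)\langle(X-a_1)^+\rangle\le\langle(X-a_1)^+I\rangle+1.$$
Since $\lambda<1/4$, it follows that
$$\langle(X-a_1)^+\rangle\le\tfrac\varepsilon6\langle X\rangle+3+o(1).$$

Let $a_2=K\ell/\theta$, with $\theta$ from Lemma 4. From $x^+\le e^x$ we get $(Y-a_2)^+\le(\varepsilon K/\theta)e^{\theta Y/K}$. Hence
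$$\langle(Y-a_2)^+W\rangle\le C\varepsilon KT+o(1).$$

Insert both estimates into (5), with $a=a_1+a_2\le CKT\ell$. We obtain $\frac56\varepsilon\langle N\rangle\le C\varepsilon KT\ell+CT+o(1)$. ∎

## 4 Suboptimality of Non-Idling Policies

### 4.1 Forcing Wasted Slots

For a real number $y\ge T$, put
$$r=\lceil T\rceil,\qquad D=\lceil100y\rceil,\qquad b=r+D+1 .$$
Then $b\le1.03D\le105y$. The *window* of slot $t$ consists of the $b$ slots $t,\dots,t+r+D$. The next lemma, proved in Appendix C, says that short relay queues and a slow first hop force waste.

**Lemma 5.** *Let $J(\pi)<\infty$ and $\delta>0$. Suppose that events $\Gamma_t\in\mathcal F_t$ and $\Omega_t$ satisfy the following conditions.*

1. *$\liminf\langle\mathbf 1_\Gamma\rangle\ge1/10$, and on $\Gamma_t$ we have $Y(t)\le Ky$ and $R(t)\le25$.*
2. *$\Omega_t$ is determined by $\mathcal F_t$, the SS channels and the arrivals, and $\mathbb P(\Omega_t\mid\mathcal F_t)\ge\delta$ on $\Gamma_t$.*
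3. *On $\Gamma_t\cap\Omega_t$, at most $3D/4$ packets are forwarded in the window of $t$.*

*Then $\varepsilon\ge c\,\delta\,e^{-Cy/T}$.*

### 4.2 The Lower Bounds

**Theorem 2.** *Assume (1).*

*(a) Every policy has $J(\pi)\ge c\,(T/\varepsilon+KT+K\sqrt{T\ell})$.*

*(b) Every non-idling policy has $J(\pi)\ge c\,(T/\varepsilon+KT\ell)$.*

*Proof.* Write $J=J(\pi)$, which we may assume finite. It suffices to bound $J$ below by each summand separately, and Lemma 2 gives $J\ge cT/\varepsilon$.

If $K<\varepsilon^{-1/2}$, then $KT\ell\le T/\varepsilon$ and we are done. So assume $K\ge\varepsilon^{-1/2}$. Then $\ell/K\le\ell\sqrt\varepsilon$, which we can make as small as we wish by the choice of $\varepsilon_0$.

A packet stays at its SS while that SS is disconnected. Thus $\mathbb EX(t)\ge\lambda(1-p)\sum_{k=1}^t(1-\alpha)^k$, and
$$J\ge cKT. \tag{9}$$

Set $y=T+100J/K$. If $y>T\ell$, then $J\ge KT(\ell-1)/100$ and both parts hold. So assume $y\le T\ell$.

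*Typical slots.* Let $\nu(t)$ be the number of connected, non-empty SS. An SS that is non-empty at $t+1$ was non-empty at $t$ or received a packet in slot $t$. Therefore
$$\mathbb E\nu(t+1)\le(1-\beta)\mathbb E\nu(t)+\alpha\,\mathbb En(t)+\lambda p.$$
Summing over $t$ gives $\limsup\langle\nu\rangle\le J/(4K)+T\le y$.

Call slot $t$ *typical* if
$$N(t)\le Ky,\qquad R(t)\le25,\qquad \nu(t)\le100y,\qquad \sum_iC^s_i(t)\le100pL.$$
By Markov's inequality, the average probability of an atypical slot is at most $0.04+o(1)$.

Call a packet *exposed* if it is at an SS at time $t$ or arrives during the window, and its SS is connected in some slot of the window. Only exposed packets can be forwarded in the window. Given $\mathcal F_t$, SS $i$ is connected in some slot of the window with probability at most $C_i^s(t)+\alpha b$. At a typical slot, the conditional expected number of exposed *new* packets is therefore at most
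$$qb\,(100pL+\alpha bL)\le Cb\,\ell/K\le b/100. \tag{10}$$

*Part (a).* Let $\Gamma_t$ be the event that $t$ is typical. Let $\Omega_t$ be the event that both of the following hold:

- every SS that is non-empty at $t$ is disconnected in slots $t+r,\dots,t+r+D$;
- no SS that is empty at $t$ receives an exposed packet.

On $\Omega_t$, at most $r\le3D/4$ packets are forwarded in the window.

By (2), a connected channel is disconnected $r$ slots later with probability at least $1/2$. For a disconnected channel, this probability is at least $1-p$. So on $\Gamma_t$ the first requirement has conditional probability at least
$$2^{-\nu(t)}(1-p)^{n(t)}(1-\alpha)^{n(t)D}\ge e^{-Cy-Cy^2/T}.$$

Each empty SS violates the second requirement with probability at most $qb\le1/2$. By (10), these probabilities sum to at most $b/100$. The subscribers are conditionally independent, so the second requirement holds with probability at least $e^{-b/50}$, independently of the first.

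Since $y\ge T$, we may take $\delta=e^{-Cy^2/T}$. Lemma 5 gives $\varepsilon\ge ce^{-Cy^2/T}$, so $y\ge c\sqrt{T\ell}$. That is,
$$KT+100J\ge cK\sqrt{T\ell}.$$
Together with (9), this proves (a).

*Part (b).* Let $\pi$ be non-idling, and let
$$\Gamma_t=\{t\text{ is typical},\ I(t)=1,\ M(t)=0,\ \alpha n(t)\le1/2\}.$$
We first show that these events are frequent. The policy forwards in every slot with $I=0$, and it cannot forward more packets than arrive. Hence
$$\langle I\rangle\ge1-\lambda\ge e^{-1/4}.$$

Condition on everything before slot $t$, which fixes the queue lengths at $t$. By (2), the event $I(t)=1$ then has probability at most $e^{-\alpha n(t)}$. Thus
$$\mathbb P(I(t)=1,\ \alpha n(t)>1/2)\le e^{-1/2}.$$

Under the same conditioning, suppose that SS $i$ holds at least two packets. The probability that $i$ is the only connected non-empty SS is at least $\alpha$ times the probability that $I(t)=1$. In the former case a non-idling policy must serve $i$, so $B(t)\ge1$. By (4), (1) and $J\le KT\ell$,
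$$\langle I\,\mathbf 1\{M\ge1\}\rangle\le\frac{q\langle X\rangle}{\alpha}\le\frac{4K^2T^2\ell}{L}+o(1)\le0.01+o(1).$$
Consequently,
$$\liminf\langle\mathbf 1_\Gamma\rangle\ge e^{-1/4}-e^{-1/2}-0.01-0.04>0.1.$$

On $\Gamma_t$, the SS queues hold $n(t)$ packets, all at disconnected subscribers. The expected number of these that are exposed is at most $n(t)\alpha b\le b/2$. With (10), the expected number of all exposed packets is at most $0.51b\le0.53D$.

Let $\Omega_t$ be the event that at most $3D/4$ packets are exposed. By Markov's inequality, we may take $\delta=1/4$. Lemma 5 gives $\varepsilon\ge ce^{-Cy/T}$, so $y\ge cT\ell$. Together with (9), this proves (b). ∎

### 4.3 The Size of the Gap

**Corollary 1.** *Under (1),*
$$J(\pi_\infty)\le C\min\{\ln K,\sqrt{T\ln K}\}\,J^*.$$
*Conversely, let $K$ be sufficiently large in terms of $T_0$, and let $T\ge T_0$, $\varepsilon=1/K$ and $L\ge K^3T^3\ln^2K$. Then every non-idling policy $\pi$, including MB, satisfies*
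$$J(\pi)\ge c\min\{\ln K,\sqrt{T\ln K}\}\,J(\pi_h),\qquad h=1+\lceil\sqrt{T\ln K}\,\rceil .$$

*Proof.* If $\varepsilon<K^{-2}$, then $KT\ell\le T/\varepsilon$, and Theorems 1(b) and 2(a) give $J(\pi_\infty)\le CJ^*$. Otherwise $\ell\le2\ln K$, and the same theorems bound the ratio by $C\min\{\ell,\sqrt{T\ell}\}$.

For the converse, (1) holds when $K$ is large. Theorem 2(b) gives $J(\pi)\ge cKT\ln K$, and Theorem 1(a) gives $J(\pi_h)\le CK(T+\sqrt{T\ln K})$. ∎

In particular, fix any correlation $\rho\in(0,1)$, however small. Take $T_0=1/(1-\rho)$ and $T=(1+\frac1{4K})T_0$. In the networks of the converse, MB is then a factor $\Theta(\sqrt{\ln K})$ from optimal, with constants depending on $\rho$. If instead $T\ge\ln K$, the factor is $\Theta(\ln K)$.

## 5 Conclusion

The optimality claim of [1] cannot be extended to symmetric Markov channels, even up to a constant factor. In the family studied here, MB has the best possible order among non-idling policies, and its loss comes from forwarding too early. A cap of about $\sqrt{T\ln(1/\varepsilon)}$ packets per relay removes that loss, and no policy improves on the capped one by more than a constant factor.

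The separation uses a correlation bounded away from zero, and it makes no claim about memoryless channels. We have not optimized the number of subscribers in (1), and we have not determined the gap for other connection probabilities.

## Appendix A: Proofs for Lemmas 1 and 2

*Proof for Lemma 1.* By independence of the channels,
$$\mathbb E[2^{R(t+1)}\mid\mathcal F_t]=(2-\beta)^{R(t)}(1+\alpha)^{K-R(t)}\le2^{R(t)}e^{\beta/4-\beta R(t)/2}.$$
Hence
$$2^{R(t)}\exp\sum_{u<t}\Big(\frac{\beta R(u)}2-\frac\beta4\Big) \tag{A-1}$$
is a nonnegative supermartingale.

(a) Since $S\le R$, (A-1) bounds the required expectation by $e^{-\beta k/4}\,\mathbb E[2^{R(s)}\mid\mathcal F_t]$. By (2),
$$\mathbb E[2^{R(s)}\mid\mathcal F_t]\le(1+p+e^{-K})^K\le e^{1/4+1/e}<2 .$$

(b) When $R(u)\ge1$, the summand in (A-1) is at least $\beta R(u)/4$. Optional stopping at $\tau_0$ gives $\mathbb Ee^{\beta\tau_0/4}\le\mathbb E2^{R(0)}\le2$. Optional stopping over one cycle gives
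$$\mathbb Ee^{\beta\Lambda/4}\le e^{\beta/2}\le1+\beta.$$
For $x\ge0$ and $j=1,2$ we have $x^je^{x/2}\le C(e^x-1)$. Taking $x=\beta\Lambda/4$ gives the moment bounds.

Finally, the cycle formula for a stationary distribution shows that the expected number of slots of a cycle with $R\ge2$ is
$$\frac{\mathbb P(R\ge2)}{\mathbb P(R=0)}\ge\binom K2\frac1{(4K)^2}\ge\frac1{64}.\qquad∎$$

*Proof for Lemma 2.* Let $P$ be the transition operator of the RS channel vector, acting on $L^2$ of its stationary law. It is a tensor product of reversible two-state operators. It is therefore self-adjoint, and its spectrum on mean-zero functions lies in $[0,\rho]$.

Let $f=S-\mu$, and let $g$ be the mean-zero solution of $g-Pg=f$. Since $\|f\|\le1/2$ and $1-\rho\ge1/T$, we have $\|g\|\le T/2$. Put
$$v=\|g\|^2-\|Pg\|^2=\mathbb E\big[f\cdot(\mathrm{Id}+P)(\mathrm{Id}-P)^{-1}f\big]\le T/2 .$$
The function $R-Kp$ is an eigenfunction with eigenvalue $\rho$. Its variance is $Kp(1-p)$, and its covariance with $f$ is $Kp(1-\mu)$. Projecting $f$ on it gives
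$$v\ge\frac{Kp(1-\mu)^2}{1-\rho}\ge\frac T{20}.$$

Write $g_t$ and $(Pg)_t$ for the values of these functions in slot $t$, and let $V(t)=N(t)-a-g_t$. By (3),
$$V(t+1)-V(t)=W(t)-\varepsilon+\xi(t),\qquad \xi(t)=A(t)-\lambda-\big(g_{t+1}-(Pg)_t\big).$$
Here $\mathbb E[\xi(t)\mid\mathcal F_t]=0$ and $\mathbb E\xi(t)^2=\operatorname{Var}A+v$. Therefore, with all variables on the right taken at slot $t$,
$$\begin{aligned}\mathbb EV(t+1)^2-\mathbb EV(t)^2={}&2\mathbb E[(N-a)W]-2\varepsilon(\mathbb EN-a)\\&-2\mathbb E[gW]+\mathbb E(W-\varepsilon)^2+\operatorname{Var}A+v.\end{aligned} \tag{A-2}$$
The second line is at most $4T$. Summing over $t<m$ and using $V(m)^2\ge0$ proves (5).

For the lower bound, let $Q(0)=0$ and $Q(t+1)=(Q(t)-S(t))^++A(t)$. By induction, $Q(t)\le N(t)$.

This single queue has bounded increments, is modulated by a finite irreducible chain, and has mean drift $-\varepsilon$. By standard results [14], such a queue has a stationary version with finite second moment, and $\mathbb EQ(t)$ increases to the stationary mean. In that version, the waste $S\mathbf 1\{Q=0\}$ has mean $\varepsilon$ and vanishes when $Q>0$. Apply (A-2) to this version with $a=0$. The Cauchy–Schwarz inequality gives
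$$2\varepsilon\,\mathbb EQ\ge v-2\|g\|\sqrt\varepsilon\ge T/20-T\sqrt\varepsilon\ge cT.\qquad∎$$

## Appendix B: Proofs for Lemmas 3 and 4

*Proof for Lemma 3.* Let $i$ be a longest SS queue at time $t$. Consider the event that $S(t+1)=1$ and $C_i^s(t+2)=1$. By (2), its probability given $\mathcal F_t$ is at least
$$\alpha\big(1-(1-\alpha)^K\big)\ge\frac1{20KT^2}.$$

On this event, some RS holds fewer than $h$ packets at the start of slot $t+2$, so forwarding is allowed in that slot. If $i$ is served in slot $t$ or $t+1$, the first such service has $B\ge M(t)$. Otherwise the LCQ rule gives $B(t+2)\ge M(t)$. Hence
$$\mathbb EM(t)\le20KT^2\,\mathbb E[B(t)+B(t+1)+B(t+2)].$$
By (4),
$$\frac1m\sum_{t<m-2}\mathbb EM(t)\le60KT^2q\,\langle X\rangle. \tag{B-1}$$

Let $A'$ count the arrivals in slots $t,\dots,t+w-1$. Then
$$(X(t+w)-H-w)^+\le(X(t)-H)^++(A'-w)^+,$$
and $\mathbb E(A'-w)^+\le\mathbb Ee^{A'-w}\le e^{w(\lambda(e-1)-1)}\le1$.

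On $\{n(t)<H\}$ we have $(X(t)-H)^+\le HM(t)$. On the complement we use the hypothesis. Thus
$$\mathbb E\big[(X(t+w)-H-w)^+Z(t+w)\big]\le\varepsilon^2\,\mathbb EX(t)+H\,\mathbb EM(t)+1 .$$
Sum over $t<m-w$ and use (B-1). The first $w$ slots contribute $o(1)$ to the average. By (1), the coefficient of $\langle X\rangle$ is
$$\varepsilon^2+60HKT^2q\le\varepsilon^2+0.06\,\varepsilon\le\varepsilon/8.\qquad∎$$

*Proof for Lemma 4.* Take $\kappa\le1/16$. Then $2\theta\le\beta/8$, $\cosh\theta-1\le\theta^2$ and $\theta\le\sinh\theta\le2\theta$. For RS queue lengths $y_1,\dots,y_K$, define
$$\sigma_j=\frac1K\sum_i\sinh\big(\theta(y_j-y_i)\big),\qquad\chi_j=\frac1K\sum_i\cosh\big(\theta(y_j-y_i)\big),\qquad\Psi=\frac1K\sum_j\chi_j\ge1 .$$
The $\sigma_j$ sum to zero and are ordered like the $y_j$.

*Step 1: Random sets of relays.* Multiplying out gives $(\chi_j+\sigma_j)(\chi_j-\sigma_j)=\Psi$. Hence $|\sigma_j|\ge\chi_j-\sqrt\Psi$, and
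$$\frac1K\sum_j|\sigma_j|\ge\Psi-\sqrt\Psi\ge\frac{\Psi-1}2 .$$

Let $O$ be a uniformly random set of relays of a given size. If $|O|=1$, then $\mathbb E\max_{j\in O}\sigma_j=0$. If $|O|\ge2$, restrict the maximum to a random pair and use Jensen's inequality:
$$\mathbb E\max_{j\in O}\sigma_j\ge\frac1{2K^2}\sum_{i,j}|\sigma_i-\sigma_j|\ge\frac1{2K}\sum_i|\sigma_i|\ge\frac{\Psi-1}4. \tag{B-2}$$

*Step 2: One operation.* By the addition formula for $\cosh$, changing $y_j$ by $\pm1$ increases $\Psi$ by at most
$$\frac2K\big(\pm\sigma_j\sinh\theta+\theta^2\chi_j\big).$$
For a shortest queue, $\sigma_j\le0$ and $\chi_j\le|\sigma_j|+1$. So each insertion increases $\Psi$ by at most $2\theta^2/K$.

If $O\neq\emptyset$ is the set of connected relays, the delivery step increases $\Psi$ by at most
$$\frac2K\Big(-\sinh\theta\,\max_{j\in O}\sigma_j+\theta^2\sum_{j\in O}\chi_j\Big). \tag{B-3}$$
This also holds when all connected relays are empty. In that case $\Psi$ does not change, and (B-3) is nonnegative.

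*Step 3: One cycle.* From now on, $\sigma_j,\chi_j,\Psi$ denote the values at the start of a cycle, and primes denote values at any moment within it. Each difference $y_j-y_i$ changes by at most $2\Lambda$ during the cycle. Hence
$$\chi_j'\le e^{2\theta\Lambda}\chi_j,\qquad|\sigma_j'-\sigma_j|\le2\theta\Lambda e^{2\theta\Lambda}\chi_j .$$
By (B-3), each delivery step of the cycle with $O\ne\emptyset$ increases the potential by at most
$$\frac2K\Big(-\sinh\theta\,\max_{j\in O}\sigma_j+5\theta^2\Lambda e^{2\theta\Lambda}\sum_{j\in O}\chi_j\Big).$$

A cycle starts with all relays disconnected. Given the past, the law of its channel path is therefore invariant under permutations of the relays. If we also condition on the counts $R(u)$ in the cycle, then $\Lambda$ is fixed and each set $O$ is uniform among the sets of its size.

By (B-2) and Lemma 1(b), the conditional expected change of the potential over the cycle is at most
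$$\frac2K\Big(-\frac{\theta(\Psi-1)}{256}+5\theta^2\Psi\,\mathbb E[\Lambda^2e^{2\theta\Lambda}]+\theta^2\,\mathbb E\Lambda\Big)\le\frac{2\theta}K\Big(-\frac{\Psi-1}{256}+C\kappa\Psi\Big).$$
The constant $C$ here does not depend on $\kappa$. Choose $\kappa$ so that $C\kappa\le1/512$. The right side is then at most $\frac{\theta}{256K}(2-\Psi)$.

At the start of the first cycle, $\mathbb E\Psi\le\mathbb Ee^{\theta\tau_0}\le2$. By induction, $\mathbb E\Psi\le2$ at the start of every cycle.

*Step 4: Wasted slots.* In a wasted slot $u$, some connected relay $j$ is empty. By convexity,
$$e^{\theta Y(u)/K}\le\frac1K\sum_ie^{\theta(Y_i(u)-Y_j(u))}\le2\chi_j'\le2e^{2\theta\Lambda}\sum_{i\in O}\chi_i .$$
By the same symmetry and Lemma 1(b), the expected sum of $We^{\theta Y/K}$ over a cycle is at most
$$2\,\mathbb E\Psi\cdot\mathbb E[\Lambda e^{2\theta\Lambda}]\le C.$$
The slots before $\tau_0$ contribute at most $\mathbb E[\tau_0e^{\theta\tau_0}]<\infty$. Those slots and the first $m$ cycles cover the first $m$ slots, which proves the lemma. ∎

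## Appendix C: Proof for Lemma 5

By (3), $\langle W\rangle=\varepsilon+\mathbb EN(m)/m$. The backlog falls by at most one per slot, and $\mathbb EN(m)\le m$. Hence
$$\tfrac12(\mathbb EN(m))^2\le\sum_{t\le2m}\mathbb EN(t)=O(m),$$
where we used $J(\pi)<\infty$. It follows that $\langle W\rangle\to\varepsilon$.

Let $E_t$ be the event that both of the following hold:

- all RS are disconnected in slot $t+r$;
- some RS $j$ with $Y_j(t)\le2y$ is the only connected RS throughout slots $t+r+1,\dots,t+r+D$.

On $\Gamma_t$, at least $K/2$ relays have $Y_j(t)\le2y$, and the events for different $j$ are disjoint. Using (2) for slot $t+r$, we obtain on $\Gamma_t$
$$\mathbb P(E_t\mid\mathcal F_t)\ge2^{-25}(1-p)^K\cdot\frac K2\,\alpha\,(1-\beta)^D(1-\alpha)^{KD}\ge\frac cT\,e^{-Cy/T}.$$
The last step uses $\beta\le1/T_0<1$. Given $\mathcal F_t$, the events $E_t$ and $\Omega_t$ are independent.

On $\Gamma_t\cap\Omega_t\cap E_t$, relay $j$ can deliver at most $2y+3D/4$ packets in the window. So at least $D/4-2y\ge T$ of its $D$ slots are wasted.

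These $D$ slots lie in a maximal run of slots with $S=1$ that begins exactly at $t+r+1$. Different values of $t$ give different runs, so no wasted slot is counted twice. Thus
$$\sum_{u<m+b}\mathbb EW(u)\ge T\sum_{t<m}\mathbb P(\Gamma_t\cap\Omega_t\cap E_t)\ge c\,\delta\,e^{-Cy/T}\sum_{t<m}\mathbb P(\Gamma_t).$$
Divide by $m$ and let $m\to\infty$. ∎
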